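# MULTI-DIRECTIONAL PARALLEL QUASI-NEWTON ALGORITHMS WITH FEWER SAFEGUARDS: CONVERGENCE THEOREMS AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-directional parallel quasi-Newton algorithm performs Wolfe line searches along several directions and moves to the lowest point found. We study the versions that store a BFGS or modified BFGS matrix. Xu and Yang proved superlinear convergence on uniformly convex functions using two safeguards: an angle test that may discard trial points, and a restriction on the Broyden parameters. We show that either safeguard alone is enough. With bounded parameters kept away from degeneracy, no test is needed. With the test, the additional directions may be arbitrary. In both cases the error ratios are square summable, provided the Hessian is Hölder continuous at the minimizer and the main line search tries the unit step first. We also show that the two safeguards cannot both be removed. In every dimension $n\ge4$, the algorithm with the BFGS, modified BFGS and SR1 directions and suitably chosen strong Wolfe steps can converge to a non-stationary point of a uniformly convex $C^2$ function. For uniformly convex functions of two variables, neither safeguard is needed.

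*Mathematics subject classification:* 65K05, 90C53.

*Key words:* Unconstrained minimization, Multi-directional parallel quasi-Newton method, Global convergence, Superlinear convergence, Counterexample.

## 1. Introduction

We consider the problem

$$\min\ f(x),\qquad x\in R^n, \tag{1.1}$$

where $f$ is twice continuously differentiable, with gradient $g$ and Hessian $G$. For iterates $x_k$, write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. All the updates of a Hessian approximation $B_k$ used below are instances of

$$B_{k+1}(\phi,\pi)=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\pi\frac{y_ky_k^T}{s_k^Ty_k}+\phi\, w_kw_k^T, \tag{1.2}$$

where

$$w_k=(s_k^TB_ks_k)^{1/2}\Big(\frac{y_k}{s_k^Ty_k}-\frac{B_ks_k}{s_k^TB_ks_k}\Big).$$

Taking $\pi=1$ gives the Broyden family. It contains the BFGS update ($\phi=0$), the DFP update ($\phi=1$) and the SR1 update

$$B_k+\frac{(y_k-B_ks_k)(y_k-B_ks_k)^T}{(y_k-B_ks_k)^Ts_k},\qquad\text{for which}\quad \phi=\hat\phi_k=\frac{s_k^Ty_k}{s_k^Ty_k-s_k^TB_ks_k}. \tag{1.3}$$

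The modified BFGS update [1, 18] is $B_{k+1}(0,\pi_k)$, where $\omega\in(0,1)$ is fixed and

$$\pi_k=\max\Big\{\omega,\ 1+\frac{\theta_k}{s_k^Ty_k}\Big\},\qquad \theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k. \tag{1.4}$$

For methods with one search direction, Powell [14] proved that BFGS with Wolfe steps converges on convex functions with bounded level sets. Other members of the Broyden family are treated in [5, 3]. Explicit superlinear rates were obtained in [15, 9], and rates without strong convexity in [8]. BFGS can fail on nonconvex functions [6, 11]. Liu, Wang, Wen, Zhang and Yuan [10] recently showed that DFP can fail on a uniformly convex function.

Phua [12] and Phua, Fan and Zeng [13] proposed to search along several quasi-Newton directions in parallel. When one stored matrix serves all directions, the accepted step need not be parallel to $-B_k^{-1}g_k$, and the convergence theorems above do not apply.

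The closest earlier work is that of Xu and Yang [17], who pointed out that global convergence of these algorithms was an open question. They added an angle test that decides which trial points may compete, and proved linear convergence on uniformly convex functions. Their main results [17, Theorems 5.3 and 5.4] give superlinear convergence under three further conditions: the Broyden parameters are restricted, $G$ is Lipschitz continuous at the minimizer, and unit steps are tried first. We know of no earlier convergence theorem or counterexample for their algorithms without the test.

For a stored BFGS or modified BFGS matrix, we prove the following.

1. *The test can be removed.* If the Broyden parameters are bounded and kept away from degeneracy, the algorithm that simply takes the lowest point converges on convex functions with a bounded level set. Uniform convexity is not required.
2. *Alternatively, the restriction can be removed.* With the first test of [17], the additional directions may be arbitrary vectors. The same holds for the second test on uniformly convex functions. For uniformly convex functions with $n=2$, no test is needed either.
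3. *The convergence is superlinear.* In all these cases the error ratios are square summable, provided $G$ is positive definite and Hölder continuous at the minimizer and the main line search tries the unit step first (Theorem 4.2).
4. *The safeguards cannot both be removed when $n\ge4$.* With the BFGS, modified BFGS and SR1 directions and no test, there is a run with strong Wolfe steps that converges to a non-stationary point of a uniformly convex $C^2$ function (Theorem 5.1).

The last result answers the global convergence question negatively for the unsafeguarded algorithm with general Wolfe steps. BFGS alone converges on the same function, so adding an SR1 processor can destroy convergence.

Section 2 describes the algorithms. Sections 3 and 4 treat global and superlinear convergence, Section 5 gives the counterexample, and Section 6 concludes. Norms are Euclidean, and $A\succeq B$ means that $A-B$ is positive semidefinite. In Sections 2–4, $c$ and $C$ denote positive constants independent of $k$, which may change from line to line.

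## 2. The Algorithms

Fix $0<\rho<1/2$ and $\rho<\sigma<1$.

**Algorithm 2.1.**

*Step 1.* Choose $x_1$ and a symmetric positive definite $B_1$. Set $k=1$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Form the *main direction* $d_{k1}=-B_k^{-1}g_k$ and *side directions* $d_{k2},\dots,d_{kp}$.

*Step 4.* For each descent direction $d_{ki}$, find $\alpha_{ki}>0$ with

$$f(x_k+\alpha_{ki}d_{ki})\le f_k+\rho\alpha_{ki}g_k^Td_{ki},\qquad g(x_k+\alpha_{ki}d_{ki})^Td_{ki}\ge\sigma g_k^Td_{ki}. \tag{2.1}$$

For the other directions put $\alpha_{ki}=0$.

*Step 5.* Choose $I_k\subset\{1,\dots,p\}$ with $1\in I_k$. Let $x_{k+1}$ be a lowest point among $x_k+\alpha_{ki}d_{ki}$, $i\in I_k$.

*Step 6.* Let $B_{k+1}$ be $B_{k+1}(0,1)$ or $B_{k+1}(0,\pi_k)$. Increase $k$ and return to Step 2.

We consider only infinite runs. By (2.1), $s_k^Ty_k>0$, so every $B_k$ is positive definite.

A side direction is of *Broyden type* if $d_{ki}=-B_{ki}^{-1}g_k$, where $B_{ki}$ is $B_k(\phi,1)$ for some $\phi$, or $B_k(0,\pi_{k-1})$. At the first iteration $B_{1i}=B_1$. Put

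$$\cos_k(d)=\frac{-g_k^Td}{\|g_k\|\|d\|},\qquad r_k(d)=\frac{d^TB_kd}{\|B_kd\|\|d\|}.$$

For fixed $\beta\in(0,1)$, the two tests of [17] admit the sets

$$I_{k1}=\{i:\cos_k(d_{ki})\ge\beta r_k(d_{ki})\},\qquad I_{k2}=\{i:\cos_k(d_{k1})\ge\beta r_k(d_{ki})\}.$$

In this form they make sense for arbitrary nonzero side directions.

**Restriction 2.1.** *The side directions are of Broyden type, and there are constants $\Phi,\nu>0$ such that every parameter $\phi$ used in Step 3 satisfies*

$$|\phi|\le\Phi,\qquad B_k(\phi,1)\succeq\nu B_k(0,1). \tag{2.2}$$

The second condition is of the kind used in [3]. It holds with $\nu=1$ whenever $\phi\ge0$.

The parameter interval in [17, Restriction 5.1] is $[\max\{\phi^0+\varrho_2,-\varrho_3\},\varrho_1]$, where the $\varrho_i$ are positive constants and $\phi^0<0$ makes $B_k(\phi^0,1)$ singular. Parameters in this interval satisfy (2.2). Indeed, for negative $\phi$ we have $B_k(\phi,1)\succeq(1-\phi/\phi^0)B_k(0,1)$ and $1-\phi/\phi^0\ge\varrho_2/(\varrho_2+\varrho_3)$.

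In Sections 2–4 the level set $D=\{x:f(x)\le f_1\}$ is assumed bounded. Let $M$ bound $\|G\|$ on its convex hull, and let $f^*=\min f$. We use two convexity assumptions, of which the second is that of [17].

**Assumption 2.1.** *$D$ is convex and $G(x)\succeq0$ on $D$.*

**Assumption 2.2.** *$D$ is convex and $G(x)\succeq mI$ on $D$ for some $m>0$.*

The convergence results cover four cases. Anything not specified in a case, such as the side directions or the sets $I_k$, is arbitrary.

- **Case A.** Assumption 2.1 and Restriction 2.1 hold.
- **Case B.** Assumption 2.1 holds and $I_k=I_{k1}$, or Assumption 2.2 holds and $I_k=I_{k2}$.
- **Case C.** Assumption 2.1 holds, and $-g_k$ is one of the directions indexed by $I_k$.
- **Case D.** Assumption 2.2 holds and $n=2$.

Case C is the familiar steepest descent safeguard, and only its superlinear convergence needs an argument.

Let $s$ be a step from $x_k$ satisfying (2.1), with gradient change $y$. Then $s^Ty\ge(1-\sigma)|g_k^Ts|$, and hence

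$$f_k-f(x_k+s)\ge\rho(1-\sigma)\frac{(g_k^Ts)^2}{s^Ty}\ge\frac{\rho(1-\sigma)}{M}\cos_k^2(s)\|g_k\|^2. \tag{2.3}$$

The decrease $\Delta_k=f_k-f_{k+1}$ is at least as large as that of any admitted trial step.

Taylor's formula gives

$$\theta_k=\int_0^1(6t-3)\,s_k^TG(x_k+ts_k)s_k\,dt. \tag{2.4}$$

Under Assumption 2.1, this formula and $y_k=\int_0^1G(x_k+ts_k)s_k\,dt$ imply

$$\omega\le\pi_k\le4,\qquad \|y_k\|^2\le Ms_k^Ty_k. \tag{2.5}$$

## 3. Global Convergence

We adapt the trace and determinant argument of [14, 5]. Define

$$a_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},\qquad b_k=\frac{s_k^TB_ks_k}{s_k^Ty_k}.$$

**Lemma 3.1.** *Under Assumption 2.1,*

$$\operatorname{tr}B_{k+1}+\sum_{j=1}^ka_j\le Ck,\qquad \prod_{j=1}^kb_j\ge c^k.$$

*Proof.* If $\pi\in[\omega,4]$ is the value used in Step 6, then

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-a_k+\pi\frac{\|y_k\|^2}{s_k^Ty_k},\qquad \det B_{k+1}=\frac{\pi}{b_k}\det B_k.$$

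The first identity and (2.5) give the first estimate. The second estimate follows from $\det B_{k+1}\le(Ck/n)^n$. ∎

The next lemma shows that the missing relation $B_ks_k=-\alpha_kg_k$ can be replaced by an estimate involving two consecutive iterations.

**Lemma 3.2.** *In Cases A and B, for $k\ge2$,*

$$b_k\|g_k\|^2\le C\Delta_k(1+a_k+a_{k-1}+b_{k-1}). \tag{3.1}$$

*Proof.* Write $s=s_k$. In Case A, let $\hat B$ be the matrix that generated the accepted direction, and put

$$Q=s^T\hat Bs,\qquad B^0=B_k(0,1),\qquad w=w_{k-1},\qquad z=\frac{y_{k-1}}{(s_{k-1}^Ty_{k-1})^{1/2}}.$$

We may assume $\nu\le\omega$. Then $\hat B\succeq\nu B^0$, $4B^0\succeq B_k$ and $B^0\succeq zz^T$. Also

$$\hat B=B_k+\varsigma zz^T+\phi ww^T,\qquad|\varsigma|\le3,\quad|\phi|\le\Phi,$$

and $\phi(w^Ts)^2=Q-s^TB^0s$ if $\phi\neq0$. Consequently

$$s^TB_ks\le4Q/\nu,\qquad (z^Ts)^2\le Q/\nu,\qquad|\phi|(w^Ts)^2\le Q/\nu.$$

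By (2.5), $\|z\|^2\le M$ and $\|w\|^2\le2Mb_{k-1}+2a_{k-1}$. Therefore

$$\|\hat Bs\|^2\le\frac{3Q}{\nu}\big(4a_k+9M+\Phi\|w\|^2\big)\le CQ(1+a_k+a_{k-1}+b_{k-1}).$$

Since $\hat Bs$ is parallel to $g_k$,

$$\frac{(g_k^Ts)^2}{\|g_k\|^2}=\frac{Q^2}{\|\hat Bs\|^2}\ge\frac{c\,s^TB_ks}{1+a_k+a_{k-1}+b_{k-1}}.$$

The first inequality in (2.3) now gives (3.1).

If $I_k=I_{k1}$, the test gives $(g_k^Ts)^2\ge\beta^2\|g_k\|^2s^TB_ks/a_k$, and we conclude in the same way.

If $I_k=I_{k2}$ and Assumption 2.2 holds, then $\cos_k^2(d_{k1})\ge\beta^2r_k(s)^2\ge\beta^2mb_k/a_k$. Applying (2.3) to the main trial step gives (3.1). ∎

**Theorem 3.3.** *In Cases A, B and C, $f_k\to f^*$. If Assumption 2.2 also holds, then $x_k$ converges R-linearly to the minimizer.*

*Proof.* In Case C, (2.3) gives $\Delta_k\ge c\|g_k\|^2$, so $g_k\to0$.

In Cases A and B, suppose that $\inf\|g_k\|>0$. Since $\Delta_k\to0$, for any $\varepsilon\in(0,1/2)$ we have

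$$b_k\le\varepsilon(1+a_k+a_{k-1}+b_{k-1})$$

for all large $k$. Summing and using Lemma 3.1 gives $(1-\varepsilon)\sum_{j\le k}b_j\le C\varepsilon k+O(1)$, with $C$ independent of $\varepsilon$. Thus $\sum_{j\le k}b_j=o(k)$. By the arithmetic-geometric mean inequality, this contradicts $\prod_{j\le k}b_j\ge c^k$.

Hence $\liminf\|g_k\|=0$ in all three cases. Since $f_k$ decreases and $f_k-f^*\le\|g_k\|\operatorname{diam}D$, we obtain $f_k\to f^*$.

Under Assumption 2.2, $b_k\le a_k/m$ and $\|g_k\|^2\ge2m(f_k-f^*)$. Put $\delta_k=\Delta_k/(f_k-f^*)$. In Case C, $\delta_k\ge c$. In Cases A and B, (3.1) gives $\delta_k\ge cb_k/(1+a_k+a_{k-1})$. Lemma 3.1 and two applications of the mean inequality then yield

$$\frac1{k-1}\sum_{j=2}^k\delta_j\ge\Big(\prod_{j=2}^k\delta_j\Big)^{1/(k-1)}\ge c.$$

Therefore $f_{k+1}-f^*\le e^{-c(k-1)}(f_2-f^*)$. Uniform convexity gives R-linear convergence of the iterates. ∎

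**Theorem 3.4.** *In Case D, $x_k$ converges to the minimizer, and for $k\ge2$,*

$$f_{k-1}-f^*\ge\Big(1+\frac{c}{1+\operatorname{tr}B_k}\Big)(f_{k+1}-f^*). \tag{3.2}$$

*Proof.* Let $s=s_{k-1}$ and $\hat y=B_ks$. Then $s^T\hat y\ge\omega m\|s\|^2$ and $\|\hat y\|\le4M\|s\|$. Let $z$ be a unit vector orthogonal to $\hat y$. The vectors $s$ and $z$ are $B_k$-conjugate, so

$$B_k^{-1}=\frac{ss^T}{s^T\hat y}+\frac{zz^T}{\lambda},\qquad\lambda=z^TB_kz\le\operatorname{tr}B_k.$$

The angle between $s$ and $\pm z$ is bounded away from zero. Hence either $|z^Tg_k|\ge c\|g_k\|$ or $|s^Tg_k|\ge c\|s\|\|g_k\|$.

In the first case,

$$\cos_k^2(d_{k1})\ge\frac{g_k^TB_k^{-1}g_k}{\|B_k^{-1}\|\|g_k\|^2}\ge\frac{c/\lambda}{C+1/\lambda},$$

so (2.3) gives $\Delta_k\ge c\|g_k\|^2/(1+\operatorname{tr}B_k)$.

In the second case, uniform convexity and $f_k\le f_{k-1}$ give $|g_{k-1}^Ts|\ge m\|s\|^2/2$. Thus

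$$c\|s\|\|g_k\|\le|g_k^Ts|\le|g_{k-1}^Ts|+M\|s\|^2\le C|g_{k-1}^Ts|,$$

and (2.3) gives $\Delta_{k-1}\ge c\|g_k\|^2$.

In both cases (3.2) follows from $\|g_k\|^2\ge2m(f_{k+1}-f^*)$. Since $\operatorname{tr}B_k\le Ck$ and the harmonic series diverges, $f_k\to f^*$. ∎

## 4. The Superlinear Convergence Property

The Dennis–Moré condition [7] describes $B_k$ along the accepted step, which here may be unrelated to the main direction. The proof in [17] therefore compares each side matrix with $B_k$, and this requires a restriction on the parameters. We instead write the current error as the sum of all later steps and deduce that $B_k$ is accurate along the error itself.

**Restriction 4.1.** *The main line search takes $\alpha_{k1}=1$ whenever this value satisfies (2.1).*

The following result uses no convexity assumption and allows arbitrary side directions.

**Theorem 4.1.** *Let Restriction 4.1 hold, and suppose that $x_k\to x^*$, where $g(x^*)=0$ and $G(x^*)$ is positive definite. Let $\epsilon_k$ be the maximum of $\|G(x)-G(x^*)\|$ on the triangle with vertices $x^*,x_k,x_{k+1}$. If $\sum\epsilon_k<\infty$, then $B_k$ and $B_k^{-1}$ are bounded, and*

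$$\sum_{k=1}^\infty\Big(\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\Big)^2<\infty. \tag{4.1}$$

*Proof.* The updates, the main direction and (2.1) are affine invariant. We may therefore assume $x^*=0$ and $G(0)=I$. All estimates below are for large $k$. By (1.4) and (2.4), the vector $\hat y_k=B_{k+1}s_k$ satisfies

$$\|\hat y_k-s_k\|\le C\epsilon_k\|s_k\|. \tag{4.2}$$

We first use the function $\psi(B)=\operatorname{tr}B-\ln\det B$ of Byrd and Nocedal [4]. With $q_k=s_k^TB_ks_k/\|s_k\|^2$, the trace and determinant identities and (4.2) give

$$\psi(B_{k+1})\le\psi(B_k)+C\epsilon_k-(a_k-q_k)-(q_k-1-\ln q_k). \tag{4.3}$$

Both subtracted terms are nonnegative. Hence $\psi(B_k)$ is bounded, so $B_k$ and $B_k^{-1}$ are bounded, and both terms are summable. It follows that

$$\frac{\|(B_k-I)s_k\|^2}{\|s_k\|^2}=q_k(a_k-q_k)+(q_k-1)^2 \tag{4.4}$$

is summable. The update formula gives $\|B_{k+1}-B_k\|\le C\|\hat y_k-B_ks_k\|/\|s_k\|$. Thus

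$$\mu_k=\epsilon_k+\|B_{k+1}-B_k\|$$

is square summable.

The numbers $\cos_k(d_{k1})$ are now bounded away from zero. By (2.3), $f_k-f(0)$ decreases by a fixed factor at each iteration. So there is $\lambda\in(0,1)$ such that

$$\|s_j\|\le C\lambda^{j-k}\|x_k\|\qquad(j\ge k).$$

Since $(B_k-I)s_j=(B_k-B_{j+1})s_j+\hat y_j-s_j$, we also have

$$\|(B_k-I)s_j\|\le C\|s_j\|\sum_{i=k}^j\mu_i.$$

Use $x_k=-\sum_{j\ge k}s_j$ and interchange the sums to obtain

$$\|(B_k-I)x_k\|\le C\bar\mu_k\|x_k\|,\qquad\bar\mu_k=\sum_{i\ge k}\lambda^{i-k}\mu_i.$$

The sequence $\bar\mu_k$ is square summable by Young's convolution inequality. Since $\|g_k-x_k\|\le\epsilon_k\|x_k\|$,

$$\|x_k+d_{k1}\|=\big\|B_k^{-1}[(B_k-I)x_k+x_k-g_k]\big\|\le C\bar\mu_k\|x_k\|. \tag{4.5}$$

In particular,

$$\begin{aligned}
g_k^Td_{k1}&=-(1+o(1))\|x_k\|^2,\\
f(x_k+d_{k1})-f_k&=-(\tfrac12+o(1))\|x_k\|^2,\\
g(x_k+d_{k1})^Td_{k1}&=o(\|x_k\|^2).
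\end{aligned}$$

As $\rho<1/2$, the main search eventually takes the unit step. Then $f_{k+1}\le f(x_k+d_{k1})$, which implies $\|x_{k+1}\|\le2\|x_k+d_{k1}\|$. Together with (4.5), this proves (4.1). ∎

We can now state the main convergence theorem.

**Theorem 4.2.** *Let $D$ be bounded, and let $x^*$ be a minimizer of $f$ at which $G$ is positive definite. Suppose that $\|G(x)-G(x^*)\|\le C\|x-x^*\|^\gamma$ near $x^*$ for some $\gamma>0$, and that Restriction 4.1 holds. In each of Cases A–D, and for every symmetric positive definite $B_1$, the iterates converge to $x^*$ and satisfy (4.1). In particular the convergence is Q-superlinear, and*

$$\|x_{k+1}-x^*\|\le(S/k)^{k/2}\|x_1-x^*\|,$$

*where $S$ is the sum in (4.1).*

*Proof.* The minimizer is unique, so $x_k\to x^*$ by Theorems 3.3 and 3.4. It remains to check that $\sum\epsilon_k<\infty$.

In Cases A–C, Assumption 2.2 holds for the level set of a sufficiently late iterate. The proof of Theorem 3.3, applied from that iterate, gives R-linear convergence. Hölder continuity then makes $\epsilon_k$ summable.

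In Case D, note that (4.3) requires only $\epsilon_k\to0$. It gives $\psi(B_k)=o(k)$ in the normalized coordinates. Since $\psi(B)\ge\frac12\operatorname{tr}B$, we get $\operatorname{tr}B_k=o(k)$, in the original coordinates as well. By (3.2), $f_k-f^*$ then decays faster than every power of $1/k$. So does $\epsilon_k$.

Theorem 4.1 now gives (4.1). The last estimate is the arithmetic-geometric mean inequality. ∎

Case B includes Algorithms B1, B2, C1 and C2 of [17], now without any restriction on their parameters. Case A covers the same algorithms with parameters satisfying (2.2) and no test.

By (4.2) and (4.4), $w_k\to0$, and by (2.4), $\pi_k\to1$. Hence $B_{ki}-B_k\to0$ under Restriction 2.1. This recovers the boundedness of the side matrices and their inverses stated in [17].

## 5. Failure Without the Safeguards

Let $e_1,e_2,\dots$ be the coordinate vectors. Auxiliary symbols introduced in this section are local to it.

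**Theorem 5.1.** *Let $n\ge4$, $0<\rho<1/2$, $\rho<\sigma<1$ and $0<\varepsilon_0<1$.*

*(i) There is $f\in C^2(R^n)$ with*

$$\|G(x)-I\|\le\varepsilon_0\ \text{ for all }x,\qquad f(x)=\tfrac12\|x\|^2\ \text{ for }\|x-e_3\|\ge\varepsilon_0, \tag{5.1}$$

*and a run of Algorithm 2.1 with the BFGS, modified BFGS and SR1 directions and $I_k=\{1,2,3\}$, such that*

$$x_k\to e_3,\qquad g_k\to e_3\ne0. \tag{5.2}$$

*Every accepted step satisfies the strong Wolfe conditions. At each iteration, either the three directions coincide, or the SR1 matrix is positive definite, its parameter exceeds one, and its trial point is lower than every point on the other two search lines.*

*(ii) There is also a function satisfying (5.1) and a run satisfying (5.2) and Restriction 4.1, in which all directions are admitted and are of Broyden type with $\phi\ge0$.*

These functions satisfy all the assumptions on $f$ in [17] and in Theorem 4.2. Part (i) shows that clipping the SR1 parameter from below to preserve positive definiteness does not prevent failure. Part (ii) shows that the upper bound on $\phi$ cannot be dropped from Case A of Theorem 4.2. The run in part (i) does not obey Restriction 4.1.

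We prescribe steps and gradients first and construct $f$ afterwards. This general strategy is used in [6, 10, 11], and Whitney's theorem is used for that purpose in [11]. We also use a product form of the BFGS update, in the spirit of [2].

In our run, a very large eigenvalue of $B_k^{-1}$ makes the BFGS direction almost orthogonal to the gradient, so very short SR1 steps win. These steps prepare the matrix for a move that increases the large eigenvalue. That move forces one BFGS step, and the preparation makes this step short as well.

### 5.1. States and transitions

A *state* is a pair $(H,g)$, with $H=B^{-1}$ symmetric positive definite and $g\ne0$. A *transition* from it is a pair $(s,y)$ with $g^Ts<0<s^Ty$. It leads to the state

$$H_+=VHV^T+\frac{ss^T}{s^Ty},\qquad g_+=g+y,\qquad\text{where } V=I-\frac{sy^T}{s^Ty}. \tag{5.3}$$

This is the inverse BFGS update. The *SR1 direction* of the transition is $-\hat B^{-1}g_+$, where $\hat B$ is given by (1.3). If $s^Ty>s^TBs$, then $\hat B$ is positive definite and $\hat\phi>1$.

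For nonsingular $F$ and $\mu>0$, let $(F,\mu)$ denote the change of variables

$$H\mapsto FHF^T,\qquad s\mapsto\mu Fs,\qquad g\mapsto\mu F^{-T}g,\qquad y\mapsto\mu F^{-T}y.$$

It preserves transitions and their SR1 directions. We need four facts.

**(F1)** *If $K$ is symmetric, $Ky=s$ and $K-H=sz^T+zs^T$ for some $z$, then $H_+=K$.*

Indeed, $Vs=0$ gives $VHV^T=VKV^T=K-ss^T/s^Ty$.

**(F2)** *Call a transition a shear if $g_+^Ts=0$ and $(1-c)g_+=g+Bs$ for some $c\ne1$. Then $s^Ty=s^TBs$ and*

$$H_+=SHS^T,\qquad S=I-c\,\frac{sg_+^T}{s^Ty},\qquad Ss=s,\qquad S^Tg_+=g_+.$$

Here $y=Bs+cg_+$, so $S^Ty=Bs$, and (F1) applies.

**(F3)** *Call a transition closing if $g_+^Ts=g_+^THy=0$. Then every nonsingular update (1.2) produces the same direction $-Hg_+$.*

Indeed, the correction to $B$ is symmetric with range in $\operatorname{span}\{y,Bs\}$, and $Hg_+$ is orthogonal to this space.

**(F4)** *Let $Z,Z_*$ be nonsingular, and suppose $Z^Tg=\mu QZ_*^Tg_*$ with $Q$ orthogonal. Then $(ZQZ_*^{-1},\mu)$ maps $(Z_*Z_*^T,g_*)$ to $(ZZ^T,g)$.*

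This follows by substitution. Taking symmetric square roots shows that every state near a fixed state is its image under some $(F,\mu)$ near $(I,1)$.

Changes of variables also preserve shears and closing transitions.

For a shear, the SR1 denominator vanishes. The next lemma shows that a small perturbation can make the SR1 direction point along any prescribed descent direction.

**Lemma 5.2.** *Let $(s,y)$ be a shear from $(H,g)$, and let $g_+^Td<0$. Suppose that $(H^\varepsilon,g^\varepsilon,\tilde s^\varepsilon)\to(H,g,s)$ as $\varepsilon\downarrow0$. For small $\varepsilon$ there are transitions $(s^\varepsilon,y^\varepsilon)\to(s,y)$ from $(H^\varepsilon,g^\varepsilon)$ such that $s^\varepsilon$ is a positive multiple of $\tilde s^\varepsilon$, the SR1 parameter exceeds one, and the SR1 direction is $\varepsilon d$.*

*Proof.* Put $c'=c$ if $c\ne0$, and $c'=\varepsilon$ otherwise. Consider the quadratic equation in $\tau$

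$$(g^\varepsilon+\tau B^\varepsilon\tilde s^\varepsilon+\varepsilon B^\varepsilon d)^T(\tau\tilde s^\varepsilon+\varepsilon c'd)=0. \tag{5.4}$$

Its left side tends to $\tau(\tau-1)s^TBs$, so it has a root $\tau\to1$. Define

$$s^\varepsilon=\tau\tilde s^\varepsilon,\qquad u=\frac{g^\varepsilon+B^\varepsilon s^\varepsilon+\varepsilon B^\varepsilon d}{1-c'},\qquad y^\varepsilon=B^\varepsilon s^\varepsilon+c'u.$$

Then $u\to g_+$ and $y^\varepsilon\to y$. In particular $u^Td<0$ for small $\varepsilon$. Equation (5.4) says that $u^Ts^\varepsilon=-\varepsilon c'u^Td$. The SR1 denominator is therefore $-\varepsilon c'^2u^Td>0$, and

$$\hat B=B^\varepsilon-\frac{uu^T}{\varepsilon u^Td}.$$

Finally, $\hat B(\varepsilon d)=\varepsilon B^\varepsilon d-u=-(g^\varepsilon+y^\varepsilon)$. ∎

### 5.2. One cycle

We work in $R^4$ and write $[z_1,z_2,z_3,z_4]=\sum z_iz_i^T$. Set

$$t_j=j^{-2},\qquad\kappa_j=t_{j+1}/t_j,\qquad L_j=j^{16},$$

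and define the states

$$\Sigma_j=\big([\kappa_{j+1}e_1,\ \kappa_je_2,\ t_je_3-e_2,\ L_je_4],\ e_3\big).$$

Let $J_j$ interchange $e_1$ and $e_2$, fix $e_3$, and multiply $e_4$ by $(-1)^j$. The symbols $O$ and $o$ refer to $j\to\infty$, uniformly over the transitions in a cycle.

**Lemma 5.3.** *For each large $j$ there is a finite chain of transitions from $\Sigma_j$ to $(F_j,\mu_j)\Sigma_{j+1}$ with the following properties.*

*(a) The first step is a positive multiple of $-Hg$. Each later step is a positive multiple of the SR1 direction of the preceding transition, whose SR1 parameter exceeds one. The last transition is closing, and its SR1 matrix is defined and nonsingular.*

*(b) The sum of the step lengths is $O(j^{-2})$, and every transition satisfies*

$$s=\|s\|(e_2+o(1)),\qquad y=\|s\|(e_2+o(1)),\qquad g_+^Ts=o(\|s\|^2).$$

*(c) Every transition except the first satisfies $g^THg/\|Hg\|=o(\|s\|)$.*

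*(d) $F_j=\big(I+16j^{-1/2}e_2e_4^T+O(j^{-3/2})\big)J_j$ and $\mu_j=1+O(j^{-2})$.*

*Proof.* Write $t=t_j$, $t'=t_{j+1}$, $L=L_j$ and $L'=L_{j+1}$. We construct a chain satisfying (b)–(d) in three stages, and then perturb it to obtain (a). A parameter $\zeta\in[1/2,2]$ will be chosen when the stages are joined. All estimates are uniform in $\zeta$.

*Stage 1: two steps along the BFGS direction.* At $\Sigma_j$, put

$$\bar e=e_2-te_3,\qquad\bar s=-Hg=t\bar e,\qquad\bar y=te_2+(\zeta/L)e_4.$$

Then $\bar s^T\bar y=\bar s^TB\bar s=t^2$ and $(e_3+\bar y)^T\bar s=0$. Take the transitions $(1-t)(\bar s,\bar y)$ and $t(\bar s,\bar y)$.

For the first, $Ve_1=e_1$, $Ve_2=te_3$ and $V\bar e=0$. It therefore produces the matrix

$$[\kappa_{j+1}e_1,\ \bar e,\ t'e_3,\ Le_4-(\zeta/t)\bar e]. \tag{5.5}$$

The second is a shear with $c=0$ and leaves this matrix unchanged. Both transitions satisfy (b).

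The inner products of the four vectors in (5.5) with the gradient are $(0,-t^2,t',\zeta)$ before the second transition and $(0,0,t',\zeta)$ after it. Thus, before it, $g^THg=O(1)$ and $e_4^THg=L\zeta$. Its step length is asymptotic to $j^{-4}$, so (c) holds.

By (F4), the state reached is the image of

$$(H_0,g_0)=\big([\kappa_{j+1}e_1,\ e_2,\ t'e_3,\ Le_4],\ e_3+(\zeta/L)e_4\big)$$

under $(F',1)$, where $F'=I+O(j^{-2})$.

*Stage 2: many short shears.* We continue from $(H_0,g_0)$ and identify $R^3$ with $\operatorname{span}\{e_1,e_2,e_3\}$. Set

$$N=2j^6,\qquad\xi=(N\kappa_{j+1})^{-1/2}=O(j^{-3}),\qquad\delta=j^{-13}.$$

With $q_0=e_3$, define for $0\le i<N$

$$v_i=\sqrt{1-\xi^2}\,e_2-(-1)^i\xi e_1,\qquad q_{i+1}=q_i+\delta v_i,\qquad c_i=(-1)^{i+1}\xi\delta.$$

Let $v_i'$ be the component of $v_i$ orthogonal to $q_{i+1}$. We construct states of the form

$$H_i=Z_iZ_i^T+h_ih_i^T,\qquad Z_i^Tg_i=\lambda_iq_i,\qquad h_i^Tg_i=\zeta_i, \tag{5.6}$$

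where $Z_i$ has three columns, all in $R^3$, and $e_4^Th_i=L$. Initially

$$Z_0=\operatorname{diag}(\kappa_{j+1},1,t'),\qquad h_0=Le_4,\qquad\lambda_0=t',\qquad\zeta_0=\zeta.$$

Given state $i$, put

$$\hat s_i=\lambda_i\delta v_i',\qquad s_i=Z_i\hat s_i,\qquad g_{i+1}=\frac{g_i+H_i^{-1}s_i}{1-c_i}.$$

We have $Z_i^TH_i^{-1}s_i=\hat s_i$ and $h_i^TH_i^{-1}s_i=0$. Hence $Z_i^Tg_{i+1}=\lambda_{i+1}q_{i+1}$ and $h_i^Tg_{i+1}=\zeta_{i+1}$, where

$$\lambda_{i+1}=\frac{\lambda_i}{1-c_i}\Big(1-\delta\frac{v_i^Tq_{i+1}}{\|q_{i+1}\|^2}\Big),\qquad\zeta_{i+1}=\frac{\zeta_i}{1-c_i}.$$

In particular $g_{i+1}^Ts_i=0$, so the transition is a shear. By (F2), the form (5.6) persists, with

$$Z_{i+1}=Z_i\Big(I+(-1)^i\xi\frac{\lambda_{i+1}}{\lambda_i}\frac{v_i'q_{i+1}^T}{\|v_i'\|^2}\Big),\qquad h_{i+1}=h_i-\frac{c_i\zeta_{i+1}}{\|\hat s_i\|^2}s_i. \tag{5.7}$$

Since $N\delta=O(j^{-7})$, each of

$$q_i-e_3,\qquad v_i'-v_i,\qquad\lambda_i/t'-1,\qquad\zeta_i/\zeta-1$$

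is $O(j^{-7})$. The matrix factor in (5.7) is therefore $T_i+E_i$, with

$$T_i=I+(-1)^i\xi v_ie_3^T,\qquad E_i=O(j^{-10}).$$

Because $e_3^Tv_i=0$, the matrices $T_i$ multiply by adding their rank-one parts. Every product of consecutive $T_i$ has norm at most $3$ for large $j$, and

$$T_0\cdots T_{i-1}=I+p_ie_3^T,\qquad p_i=-i\xi^2e_1+\frac{1-(-1)^i}{2}\,\xi\sqrt{1-\xi^2}\,e_2.$$

Write $Z_i=Z_0W_i$. The identity

$$W_i=T_0\cdots T_{i-1}+\sum_{l<i}W_lE_lT_{l+1}\cdots T_{i-1}$$

gives, by induction, $\|W_i\|\le4$ and

$$W_i=I+p_ie_3^T+O(j^{-4}). \tag{5.8}$$

Consequently

$$s_i=\lambda_i\delta\big(e_2+O(j^{-3})\big),\qquad\lambda_i\delta\sim j^{-15}.$$

The total length of these steps is $O(j^{-9})$. By (5.7), $h_{i+1}-h_i=O(j^{-1})$, and so

$$h_i/L=e_4+O(j^{-11}). \tag{5.9}$$

Next we estimate $y_i=g_{i+1}-g_i$. The relation $H_{i+1}y_i=s_i=Z_{i+1}\hat s_i$ gives $Z_{i+1}^Ty_i=\hat s_i$ and $h_{i+1}^Ty_i=0$. Since $p_{i+1}^Tv_i=O(\xi)$ and $\|Z_0^{-1}\|=O(j^2)$, the first three coordinates of $y_i$ form the vector

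$$\lambda_i\delta Z_0^{-1}\big(v_i-(p_{i+1}^Tv_i)e_3+O(j^{-4})\big)=\lambda_i\delta\big(e_2+O(j^{-1})\big).$$

By (5.9), its fourth coordinate is $O(j^{-11}\lambda_i\delta)$. This proves (b) for Stage 2. Property (c) follows from $g_i^TH_ig_i=O(1)$ and $e_4^TH_ig_i=L\zeta_i$.

Finally, $p_N=-e_1/\kappa_{j+1}$. Hence (5.8) gives

$$Z_N=Z_*+O(j^{-4}),\qquad Z_*=(\kappa_{j+1}e_1,\ e_2,\ t'e_3-e_1). \tag{5.10}$$

*Stage 3: a closing transition.* Put $\kappa=\kappa_{j+2}$ and $\chi=j^{-1/2}$. Define $\eta$ by

$$L'(1-\eta\chi)=\big(L^2+(1-\kappa^2)\chi^2\big)^{1/2}. \tag{5.11}$$

Then $\eta=16j^{-1/2}+O(j^{-3/2})$. Let

$$\begin{aligned}
H_*&=[\kappa_{j+1}e_1,\ e_2,\ t'e_3-e_1,\ Le_4],\\
K&=[\kappa_{j+1}e_1,\ \kappa e_2,\ t'e_3-e_1,\ L'(e_4+\eta e_2)].
\end{aligned}$$

With $\vartheta=1/(\eta L)$, define

$$s=\vartheta(e_2+\chi e_4),\qquad y=\vartheta\Big(\frac{1-\eta\chi}{\kappa^2}(e_2-\eta e_4)+\frac{\chi}{L'^2}e_4\Big),\qquad g_*=e_3-y.$$

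Direct multiplication gives $Ky=s$. The quadratic form of $K-H_*$ involves only coordinates 2 and 4, and by (5.11) it vanishes at $e_4-\chi e_2$. It therefore vanishes on $s^\perp$, so $K-H_*=sz^T+zs^T$ for some $z$.

By (F1), the transition $(s,y)$ leads from $(H_*,g_*)$ to $(K,e_3)$. It is closing, because $e_3^Ts=e_3^TH_*y=0$. Moreover,

$$\zeta_*:=Le_4^Tg_*=1+O(j^{-1}).$$

Property (b) is immediate. Property (c) holds because $g_*^TH_*g_*/\|H_*g_*\|=O(1/L)=O(\eta\vartheta)$.

We also have

$$s^Ty=\vartheta^2\big(1-28/j+O(j^{-2})\big),\qquad s^TH_*^{-1}s\ge\vartheta^2,\qquad y^TH_*y\ge\zeta_*^2.$$

Thus the SR1 matrix is defined. It is nonsingular, since in general

$$\frac{\det\hat B}{\det B}=\frac{y^THy-s^Ty}{s^Ty-s^TBs}.$$

*Joining the stages.* Both $\lambda_Nq_N$ and $Z_*^Tg_*$ equal $t'(e_3+O(j^{-7}))$. Hence

$$\lambda_Nq_N=\mu QZ_*^Tg_*$$

for some $\mu=1+O(j^{-7})$ and some rotation $Q=I+O(j^{-7})$ of $R^3$. None of these quantities depends on $\zeta$. Choose

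$$\zeta=\mu\zeta_*\prod_{i<N}(1-c_i)=1+O(j^{-1}),$$

so that $\zeta_N=\mu\zeta_*$. By (F4), $(H_N,g_N)=(F'',\mu)(H_*,g_*)$, where $F''=Z_NQZ_*^{-1}$ on $R^3$ and $F''e_4=h_N/L$. Equations (5.9) and (5.10), with $\|Z_*^{-1}\|=O(j^2)$, give $F''=I+O(j^{-2})$.

Follow Stage 1 by the image of Stage 2 under $(F',1)$, and then by the image of Stage 3 under $(F'F'',\mu)$. These changes of variables preserve (b) and (c). The state $(K,e_3)$ is the image of $\Sigma_{j+1}$ under $((I+\eta e_2e_4^T)J_j,1)$, which gives (d).

*Perturbing the chain.* Fix $j$ and let $\varepsilon\downarrow0$. In the first transition keep $s=(1-t)\bar s$, and use $y^\varepsilon=(1+\varepsilon)(1-t)\bar y$. The vector $r=y^\varepsilon-Bs$ has the nonzero limit $(1-t)(\bar y+e_3)$, and $r^Ts=\varepsilon s^TBs>0$. So the SR1 parameter exceeds one, and

$$\hat B^{-1}r=\frac{r^Ts}{r^Ts+r^THr}Hr\to0.$$

Since $g_+=(r-ty^\varepsilon)/(1-t)$ and $\hat B^{-1}y^\varepsilon=s$, the SR1 direction tends to $t\bar s$. This is the second step of the unperturbed chain.

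All the following transitions except the last are shears. Apply Lemma 5.2 to them in order, each time taking $d$ to be the next unperturbed step. We arrive at a state $(H^\varepsilon,g^\varepsilon)$ that tends to the state before the closing transition, with SR1 direction a positive multiple of the closing step.

Keep that step, and replace its final gradient $g_+$ by $\tau g_+$, where

$$\tau=\frac{g_+^TH^\varepsilon g^\varepsilon}{g_+^TH^\varepsilon g_+}\to1.$$

The transition is again closing. For small $\varepsilon$, its SR1 matrix is still defined and nonsingular. Thus (a) holds.

The chain is finite and tends to the unperturbed one. Choosing $\varepsilon=\varepsilon(j)$ small enough preserves (b) and (c). By (F4), it also preserves (d). ∎

### 5.3. Proof of Theorem 5.1

*Concatenating the cycles.* Start at a large index $j_0$, and put

$$\Gamma_j=F_{j_0}\cdots F_{j-1},\qquad P_j=J_{j_0}\cdots J_{j-1},\qquad m_j=\mu_{j_0}\cdots\mu_{j-1}.$$

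The images of the cycles under $(\Gamma_j,m_j)$ form one infinite chain. By Lemma 5.3(d), $m_j\to m_\infty>0$ and

$$\Gamma_jP_j^T=\prod_{i=j_0}^{j-1}\big(I+16i^{-1/2}U_i+O(i^{-3/2})\big),\qquad U_i=P_ie_2e_4^TP_i^T.$$

Each $U_i$ is $\pm e_1e_4^T$ or $\pm e_2e_4^T$, so $U_iU_l=0$. Also $J_iJ_{i+1}=\operatorname{diag}(1,1,1,-1)$, so $U_{i+2}=-U_i$. Any four consecutive factors therefore have product $I+O(i^{-3/2})$. It follows that $\Gamma_jP_j^T$ converges to a nonsingular matrix $\Gamma_\infty$.

Apply $(\Gamma_\infty^{-1},m_\infty^{-1})$ to the whole chain. Cycle $j$ is now the image of the chain in Lemma 5.3 under $((I+o(1))P_j,\,1+o(1))$. Here $P_je_2\in\{e_1,e_2\}$ and $P_je_3=e_3$.

Number the transitions consecutively by $k$. After discarding finitely many cycles, we have

$$\sum\|s_k\|<\infty,\qquad (e_1+e_2)^Ts_k\ge\tfrac12\|s_k\|,\qquad g_k\to e_3, \tag{5.12}$$

$$\|y_k-s_k\|=o(\|s_k\|),\qquad g_{k+1}^Ts_k=o(\|s_k\|^2). \tag{5.13}$$

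Except at the first transition of each cycle, we also have

$$g_k^TH_kg_k/\|H_kg_k\|=o(\|s_k\|). \tag{5.14}$$

If $n>4$, append zeros to the vectors and an identity block to the matrices.

*Constructing the function.* Define

$$x_k=e_3-\sum_{i\ge k}s_i,\qquad r_k=g_k-x_k,\qquad R_k=-\frac12\sum_{i\ge k}(r_i+r_{i+1})^Ts_i,$$

and put $x_\infty=e_3$, $r_\infty=0$, $R_\infty=0$. By (5.12),

$$\sum_{k\le i<l}\|s_i\|\le3\|x_l-x_k\|\qquad(k<l\le\infty).$$

In particular the points are distinct. We have $r_{i+1}-r_i=y_i-s_i$ and

$$R_l-R_k-r_k^T(x_l-x_k)=\frac12\sum_{k\le i<l}(r_i+r_{i+1}-2r_k)^Ts_i.$$

Thus (5.13) gives, uniformly in $l>k$ as $k\to\infty$,

$$r_l-r_k=o(\|x_l-x_k\|),\qquad R_l-R_k-r_k^T(x_l-x_k)=o(\|x_l-x_k\|^2). \tag{5.15}$$

These two estimates imply the same estimates with $k$ and $l$ interchanged. The compact set $X=\{x_k:k\le\infty\}$ accumulates only at $e_3$. Hence (5.15) holds uniformly on $X$ as $\|x_l-x_k\|\to0$.

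Whitney's extension theorem [16], with prescribed second derivatives equal to zero, states that data satisfying (5.15) in this way on a compact set extend to a function $R\in C^2(R^n)$ with

$$R(x_k)=R_k,\qquad\nabla R(x_k)=r_k,\qquad\nabla^2R(x_k)=0\qquad(k\le\infty).$$

Let $\varphi$ be smooth, equal to one for $\|x\|\le1/2$ and to zero for $\|x\|\ge1$. Set

$$f(x)=\tfrac12\|x\|^2+\varphi\big((x-e_3)/\varrho\big)R(x).$$

The function $R$ and its first two derivatives vanish at $e_3$. The Hessian of the last term therefore tends uniformly to zero as $\varrho\downarrow0$. Fix $\varrho$ so small that (5.1) holds. For all large $k$,

$$\nabla f(x_k)=g_k,\qquad f_{k+1}-f_k=\tfrac12(g_k+g_{k+1})^Ts_k. \tag{5.16}$$

*Checking the algorithm.* By (5.16), $\theta_k=0$, so the BFGS and modified BFGS updates agree. Equations (5.13) and (5.16) give

$$-g_k^Ts_k=(1+o(1))\|s_k\|^2,\qquad f_k-f_{k+1}=(\tfrac12+o(1))\|s_k\|^2.$$

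Together with (5.13), these imply the strong Wolfe conditions for large $k$.

At the first iteration of a cycle, all three directions coincide by (F3), and we let every processor return $s_k$. At every other iteration, $s_k$ lies along the SR1 direction, whose parameter exceeds one. At such an iteration, (5.1) and (5.14) give

$$f_k-\min_\alpha f(x_k-\alpha H_kg_k)\le\frac{(g_k^TH_kg_k)^2}{2(1-\varepsilon_0)\|H_kg_k\|^2}=o(\|s_k\|^2).$$

For large $k$ the SR1 point therefore wins, whatever the other processors return.

Start Algorithm 2.1 at the beginning of a sufficiently late cycle, with $B_1$ the inverse of the corresponding matrix $H$. It follows the chain, and (5.2) holds. This proves (i).

*The unit-step version.* For (ii), replace the two transitions of Stage 1 by

$$\big(\bar s,\ (1-t)\bar y\big),\qquad\big(t\bar s/(1-t),\ t\bar y\big).$$

The second vector in (5.5) becomes $(1-t)^{-1/2}\bar e$. The second transition is still a shear with $c=0$, properties (b) and (c) still hold, and $F'=I+O(j^{-2})$ as before.

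Leave the first transition unperturbed, and use its Broyden update $\hat B$ with $\phi=1/\varepsilon$. The vector $w$ in (1.2) is $(\bar y+e_3)/t$, so $g_+=tw-t\bar y$. Moreover,

$$\hat B^{-1}w=\frac{H_+w}{1+\phi w^TH_+w}\to0,\qquad\hat B^{-1}\bar y=\frac{\bar s}{1-t}.$$

Hence $-\hat B^{-1}g_+$ tends to the second step. The rest of the construction is unchanged.

At the first iteration of each cycle, use $\phi=0$. The accepted step there is now the unit main step. At all other iterations, $\phi>1$ for the winning direction, and the main processor loses however it chooses its step. It can therefore obey Restriction 4.1 throughout. This proves (ii). ∎

## 6. Conclusions

For multi-directional algorithms that store a BFGS or modified BFGS matrix, either of the two safeguards of [17] is sufficient. Under the hypotheses of Theorem 4.2, bounded nondegenerate Broyden parameters give global and superlinear convergence without an angle test. With the test, the same conclusion holds for arbitrary side directions. For uniformly convex functions, both safeguards can be dropped when $n=2$, and they cannot both be dropped when $n\ge4$.

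We have not settled the case $n=3$, or the variant that stores the matrix of the winning direction. Our counterexample has a continuous Hessian that is constant near the minimizer. We do not know whether failure is possible when the Hessian is Lipschitz continuous on the whole level set, or when every processor must try the unit step first.
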